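# Tightness of Scenario Reduction in Distributionally Robust Inventory Management: A Short Proof

Claude

*Autonomous unpublished manuscript*

Motivated by the long case analysis behind a tightness theorem of Xue, Li and Rujeerapaiboon, we revisit their inventory model, in which orders are fixed in advance and the real-valued demands have a known common mean and variance. They express the worst-case expected cost as a conic program with $2^T$ scenarios. They then prove that $T+1$ scenarios give the same optimal value when there are $T=2$ periods, orders are uncapacitated and the inventory starts empty. We give short, self-contained proofs of both results. The first needs only the Cauchy–Schwarz inequality and a separating hyperplane. The second reduces to a comparison of two Bernoulli variables. For uncapacitated orders, we also extend the tightness theorem to every horizon and every non-negative initial inventory, and we show that it can fail under an initial backlog.

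*Keywords*: Inventory management; distributionally robust optimization; scenario reduction.

## 1. Introduction

Under an advance purchase contract, a buyer fixes the deliveries for $T$ periods before observing any demand. Xue et al. (2023) study a buyer who knows only the mean and the variance of each demand and who minimizes the worst-case expected cost. Every period ends with either stock or backlog, so the total cost is a maximum of $2^T$ affine functions, one for each *scenario*.

Their paper establishes two exactness results about these scenarios. Its Theorem 1 writes the worst-case cost as a conic program with one constraint per scenario. Its Theorem 7 concerns the *progressive approximation*, which keeps only the $T+1$ scenarios in which a backlog, once started, lasts until the end. That theorem says that the approximation has the exact optimal value for two periods, uncapacitated orders and zero initial inventory. Its proof is by far the longest in the paper, and we know of no other.

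Our principal target is Theorem 7. Since it rests on Theorem 1, we prove both from the definitions. The contributions are as follows.

- We prove the conic reformulation without duality theory for moment problems (Theorem 1 below). The proof also gives a distribution that attains the worst case exactly, with no passage to a limit.
- We prove the two-period tightness theorem in a few lines (Theorem 2). The dual objective is a sum of means and standard deviations of backlog counts, and every feasible dual solution can be replaced by an equally good or better one that avoids the discarded scenario. No optimality conditions are needed.
- With one further argument, we prove tightness for uncapacitated orders, any $T$ and any non-negative initial inventory (Theorem 3). A three-period example shows that the sign condition cannot be dropped.

### 1.1. Literature review

The mean-variance newsvendor problem is due to Scarf (1958), and Gallego and Moon (1993) shortened its solution by using the Cauchy–Schwarz inequality. For a maximum of several affine functions, the marginal moment models of Bertsimas et al. (2006) and Natarajan et al. (2009) express the worst-case expectation through the distribution of the maximizing piece. Our formula for the worst-case cost is an instance of this approach, and we do not claim the idea as new. The minimax step is the theorem of Fan et al. (1957), whose proof we include.

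Comonotone couplings are classical worst cases for supermodular costs (Tchen 1980). Agrawal et al. (2010) and Long et al. (2024) exploit this in distributionally robust optimization. Such a coupling produces a chain of scenarios, but the chain need not follow the order of time. The additional work in Theorems 2 and 3 is to obtain that order while respecting the dual constraints. For Theorem 3 we use a least concave majorant, the device known as ironing (Myerson 1981). Li et al. (2026) use the related isotonic projection to find worst-case quantile functions under moment constraints, whereas we iron across periods.

Section 2 presents the model and proves its reformulation. Section 3 proves tightness, and Section 4 concludes. Appendix A compares our proof with the original, and Appendix B supplies two standard auxiliary arguments.

**Notation:** Vectors are in boldface, and $\mathbf 1$ is the all-ones vector. We write $\operatorname{sd}$ for standard deviation and $\Delta(\mathcal S)$ for the set of probability distributions on a finite set $\mathcal S$. We set $0/0=0$ and $a/0=+\infty$ for $a>0$.

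## 2. The inventory model and its finite representations

Fix unit ordering, holding and backlogging costs $c,h,b>0$, an initial inventory $y_0\in\mathbb R$, a mean $\mu\in\mathbb R$ and a standard deviation $\sigma\ge0$. Orders $\boldsymbol x\in\mathbb R_+^T$ and demands $\boldsymbol\xi\in\mathbb R^T$ incur the cost

$$
C(\boldsymbol x,\boldsymbol\xi)=\sum_{t=1}^T\big(cx_t+\max\{hy_t,-by_t\}\big),\qquad y_t=y_0+\sum_{\tau=1}^t(x_\tau-\xi_\tau).
$$

Let $\mathcal P$ contain all distributions on $\mathbb R^T$ under which every $\xi_t$ has mean $\mu$ and variance $\sigma^2$. The worst-case expected cost is

$$
f(\boldsymbol x)=\sup_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}\,C(\boldsymbol x,\boldsymbol\xi).
$$

A scenario is a vector $\boldsymbol e\in\mathcal E=\{h,-b\}^T$. Put

$$
\eta_t=\eta_t(\boldsymbol e)=\sum_{\tau=t}^Te_\tau,\qquad A(\boldsymbol x,\boldsymbol e)=c\mathbf 1^\top\boldsymbol x+y_0\eta_1+\sum_{t=1}^T(x_t-\mu)\eta_t .
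$$

Exchanging the order of summation in $\sum_te_ty_t$ gives

$$
C(\boldsymbol x,\boldsymbol\xi)=\max_{\boldsymbol e\in\mathcal E}\Big\{A(\boldsymbol x,\boldsymbol e)-\sum_{t=1}^T\eta_t(\xi_t-\mu)\Big\}.\tag{1}
$$

For a non-empty set $\mathcal S\subseteq\mathcal E$, let $f_{\mathcal S}(\boldsymbol x)$ be the optimal value of

$$
\begin{aligned}
\text{minimize}\quad&c\mathbf 1^\top\boldsymbol x+\alpha+\mu\mathbf 1^\top\boldsymbol\beta+(\mu^2+\sigma^2)\mathbf 1^\top\boldsymbol\gamma\\
\text{subject to}\quad&\alpha\in\mathbb R,\ \boldsymbol\beta\in\mathbb R^T,\ \boldsymbol\gamma\in\mathbb R_+^T\\
&\alpha-y_0\eta_1-\sum_{t=1}^Tx_t\eta_t\ \ge\ \sum_{t=1}^T\frac{(\beta_t+\eta_t)^2}{4\gamma_t}\qquad\forall\boldsymbol e\in\mathcal S .
\end{aligned}\tag{2}
$$

For $\mathcal S=\mathcal E$, this is Problem (5) of Xue et al. (2023) with its cone constraints written out. Finally, for a random scenario $\boldsymbol e$ with distribution $\boldsymbol q$, define

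$$
\Phi(\boldsymbol x,\boldsymbol q)=\mathbb E\,A(\boldsymbol x,\boldsymbol e)+\sigma\sum_{t=1}^T\operatorname{sd}(\eta_t).
$$

We use one duality fact. If $G_{\boldsymbol e}$, $\boldsymbol e\in\mathcal S$, are finitely many real-valued convex functions on a non-empty convex set $\mathcal Z$, then

$$
\inf_{\mathcal Z}\ \max_{\boldsymbol e\in\mathcal S}G_{\boldsymbol e}=\max_{\boldsymbol q\in\Delta(\mathcal S)}\ \inf_{\mathcal Z}\ \sum_{\boldsymbol e\in\mathcal S}q_{\boldsymbol e}G_{\boldsymbol e}.\tag{3}
$$

Appendix B recalls its proof by separation in $\mathbb R^{\mathcal S}$.

**Lemma 1.** *For every non-empty $\mathcal S\subseteq\mathcal E$ and every non-empty convex $\mathcal X\subseteq\mathbb R_+^T$,*

$$
\inf_{\boldsymbol x\in\mathcal X}f_{\mathcal S}(\boldsymbol x)=\max_{\boldsymbol q\in\Delta(\mathcal S)}\ \inf_{\boldsymbol x\in\mathcal X}\Phi(\boldsymbol x,\boldsymbol q).
$$

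*Proof.* Increasing $\boldsymbol\gamma$ preserves feasibility in (2), and the objective is continuous. We may therefore require $\boldsymbol\gamma>\mathbf 0$ without changing the infimum. With $z_t=-\beta_t-2\mu\gamma_t$, completing the square gives

$$
\mu\beta_t+\mu^2\gamma_t+\frac{(\beta_t+\eta_t)^2}{4\gamma_t}=\frac{(\eta_t-z_t)^2}{4\gamma_t}-\mu\eta_t .
$$

Eliminating $\alpha$, we obtain

$$
f_{\mathcal S}(\boldsymbol x)=\inf_{\boldsymbol z,\ \boldsymbol\gamma>\mathbf 0}\ \max_{\boldsymbol e\in\mathcal S}\Big\{A(\boldsymbol x,\boldsymbol e)+\sum_{t=1}^T\Big(\frac{(\eta_t-z_t)^2}{4\gamma_t}+\sigma^2\gamma_t\Big)\Big\}.\tag{4}
$$

The expression in braces is jointly convex in $(\boldsymbol x,\boldsymbol z,\boldsymbol\gamma)$. Apply (3), and observe that

$$
\inf_{z_t,\ \gamma_t>0}\Big\{\frac{\mathbb E(\eta_t-z_t)^2}{4\gamma_t}+\sigma^2\gamma_t\Big\}=\inf_{\gamma_t>0}\Big\{\frac{\operatorname{Var}(\eta_t)}{4\gamma_t}+\sigma^2\gamma_t\Big\}=\sigma\operatorname{sd}(\eta_t).\qquad\square
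$$

**Theorem 1 (Conic reformulation; Xue et al. 2023, Theorem 1).** *For every $\boldsymbol x\in\mathbb R_+^T$, we have $f(\boldsymbol x)=f_{\mathcal E}(\boldsymbol x)$.*

*Proof.* By Lemma 1 with $\mathcal X=\{\boldsymbol x\}$, it suffices to show that $f(\boldsymbol x)=\max_{\boldsymbol q\in\Delta(\mathcal E)}\Phi(\boldsymbol x,\boldsymbol q)$.

Let $\boldsymbol\xi\sim\mathbb P\in\mathcal P$. Let $\boldsymbol e$ be the first maximizer in (1) in some fixed ordering of $\mathcal E$, and let $\boldsymbol q$ be its distribution. The Cauchy–Schwarz inequality gives

$$
\mathbb E\,C(\boldsymbol x,\boldsymbol\xi)=\mathbb E\,A(\boldsymbol x,\boldsymbol e)-\sum_{t=1}^T\operatorname{Cov}(\eta_t,\xi_t)\le\Phi(\boldsymbol x,\boldsymbol q).
$$

Conversely, given $\boldsymbol q$, draw $\boldsymbol e\sim\boldsymbol q$ and set

$$
\xi_t=\mu-\sigma\,\frac{\eta_t-\mathbb E\eta_t}{\operatorname{sd}(\eta_t)},\tag{5}
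$$

replacing the fraction by a fair random sign if $\operatorname{sd}(\eta_t)=0$. The distribution of $\boldsymbol\xi$ lies in $\mathcal P$, and $\operatorname{Cov}(\eta_t,\xi_t)=-\sigma\operatorname{sd}(\eta_t)$. Evaluating the braces in (1) at the drawn scenario shows that $\mathbb E\,C(\boldsymbol x,\boldsymbol\xi)\ge\Phi(\boldsymbol x,\boldsymbol q)$. $\square$

In particular, (5) with a maximizing $\boldsymbol q$ is a worst-case demand distribution.

## 3. Tightness of the progressive approximation

Let $\check{\mathcal E}$ consist of the $T+1$ scenarios $(h,\dots,h,-b,\dots,-b)$, where either block may be empty. The progressive approximation is $\underline f=f_{\check{\mathcal E}}$. Theorem 1 implies that $\underline f\le f$.

For the reverse comparison of optimal values, let $M_k$ count the entries equal to $-b$ among the *last* $k$ entries of $\boldsymbol e$, with $M_0=0$. Call a distribution $\boldsymbol q$ of $\boldsymbol e$ *admissible* if

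$$
\mathbb EM_k\le\ell_k:=\frac{c+kh}{h+b}\qquad\forall k=0,\dots,T,
$$

and define its value by

$$
V(\boldsymbol q)=\sum_{k=1}^T\rho(M_k)-y_0\,\mathbb EM_T,\qquad\text{where}\quad\rho(M)=\mu\,\mathbb EM+\sigma\operatorname{sd}(M).
$$

Substituting $\eta_{T-k+1}=kh-(h+b)M_k$ into $\Phi$ gives

$$
\Phi(\boldsymbol x,\boldsymbol q)=\kappa+(h+b)\Big(V(\boldsymbol q)+\sum_{k=1}^Tx_{T-k+1}(\ell_k-\mathbb EM_k)\Big),
$$

where $\kappa=hTy_0-\mu hT(T+1)/2$. The infimum over $\boldsymbol x\ge\mathbf 0$ is attained at $\boldsymbol x=\mathbf 0$ if $\boldsymbol q$ is admissible, and it is $-\infty$ otherwise. The point mass at $h\mathbf 1$ is admissible. For $\mathcal S\in\{\mathcal E,\check{\mathcal E}\}$, Lemma 1 therefore reads

$$
\min_{\boldsymbol x\in\mathbb R_+^T}f_{\mathcal S}(\boldsymbol x)=\kappa+(h+b)\max\big\{V(\boldsymbol q):\boldsymbol q\in\Delta(\mathcal S)\text{ admissible}\big\}.\tag{6}
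$$

The minimum on the left is attained; see Appendix B. By (6) and Theorem 1, tightness follows once every admissible distribution can be replaced by an admissible distribution on $\check{\mathcal E}$ of at least the same value.

We need one elementary bound. If $0\le M\le k$, then $M^2\le kM$, so $\operatorname{Var}(M)\le\mathbb EM\,(k-\mathbb EM)$. Hence

$$
\rho(M)\le k\,g(\mathbb EM/k),\qquad\text{where}\quad g(p)=\mu p+\sigma\sqrt{p(1-p)},\tag{7}
$$

with equality if $M$ takes only the values $0$ and $k$.

### 3.1. Two periods

**Theorem 2 (Two-period tightness; Xue et al. 2023, Theorem 7).** *If $T=2$ and $y_0=0$, then* $\min_{\boldsymbol x\in\mathbb R_+^2}f(\boldsymbol x)=\min_{\boldsymbol x\in\mathbb R_+^2}\underline f(\boldsymbol x)$.

*Proof.* Let $\boldsymbol q$ be admissible. Let $B_t$ be the indicator of $e_t=-b$, and put $p_t=\mathbb EB_t$. Then $V(\boldsymbol q)=\rho(B_2)+\rho(B_1+B_2)$, and $\check{\mathcal E}$ consists of the scenarios with $B_1\le B_2$.

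If $p_1\le p_2$, couple the two indicators so that $B_1\le B_2$. This preserves their marginals, and hence admissibility. It also gives $\mathbb E[B_1B_2]$ its largest possible value $p_1$, so $V$ does not decrease.

If $p_1>p_2$, put $\bar p=(p_1+p_2)/2$ and choose $p\in\{p_2,\bar p\}$ with the larger value of $g$. By (7),

$$
V(\boldsymbol q)\le g(p_2)+2g(\bar p)\le3g(p).
$$

The distribution with $B_1=B_2\sim\text{Bernoulli}(p)$ is supported on $\check{\mathcal E}$ and has value $3g(p)$. It is admissible because $2p\le p_1+p_2\le\ell_2\le2\ell_1$. $\square$

This completes the proofs of both theorems of Xue et al. (2023). The next subsection is an extension.

### 3.2. Arbitrary horizons

If $\boldsymbol e\in\check{\mathcal E}$ ends with exactly $K$ backlog periods, then $M_k=\min(K,k)$. Distributions on $\check{\mathcal E}$ thus have concave sequences of expected counts, which suggests taking a concave majorant.

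**Theorem 3 (Tightness for every horizon).** *If $T\ge1$ and $y_0\ge0$, then* $\min_{\boldsymbol x\in\mathbb R_+^T}f(\boldsymbol x)=\min_{\boldsymbol x\in\mathbb R_+^T}\underline f(\boldsymbol x)$.

*Proof.* Let $\boldsymbol q$ be admissible, with counts $M_0\le\dots\le M_T$. Let $p^\star$ maximize $g$ on $[0,1]$, and let $\hat u$ be the least concave majorant on $\{0,\dots,T\}$ of the non-decreasing sequence

$$
u_j=\min\{\mathbb EM_j,\ jp^\star\}.
$$

The three affine sequences $jp^\star$, $\ell_j$ and the constant $u_T$ all majorize $u$. Therefore

$$
u_j\le\hat u_j\le\min\{jp^\star,\ \ell_j,\ u_T\},\tag{8}
$$

and in particular $\hat u_0=u_0=0$ and $\hat u_T=u_T$. Between consecutive indices at which $\hat u=u$, the sequence $\hat u$ is affine, since otherwise it could be lowered slightly at a kink.

The increments of $\hat u$ are non-increasing. By (8), the first is at most $1$ and the last is at least $0$. Hence there is a random variable $K\in\{0,\dots,T\}$ with $\mathbb P(K\ge j)=\hat u_j-\hat u_{j-1}$ for $j=1,\dots,T$. It satisfies

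$$
\mathbb E\min(K,j)=\hat u_j\qquad\forall j=0,\dots,T.
$$

By (8), the distribution on $\check{\mathcal E}$ defined by $K$ is admissible, and $\mathbb EK=u_T\le\mathbb EM_T$. Since $y_0\ge0$, it remains to prove that

$$
\rho(\min(K,k))\ge\rho(M_k)\qquad\forall k=1,\dots,T.\tag{9}
$$

Fix $k$. By (8), there is $\lambda\in[0,1]$ with $\hat u_k=\lambda\,\mathbb EM_k+(1-\lambda)kp^\star$. Let $Z\sim\text{Bernoulli}(p^\star)$, and let the distribution of $W$ be the mixture of those of $M_k$ and $kZ$ with weights $\lambda$ and $1-\lambda$. Then $\mathbb EW=\hat u_k$. Variance is concave under mixtures, and hence so is $\rho$. By (7), $\rho(kZ)=kg(p^\star)\ge\rho(M_k)$. It follows that

$$
\rho(W)\ge\rho(M_k).\tag{10}
$$

Next, consider the concave sequence $\psi_j=\mathbb E\min(W,j)$, $0\le j\le k$. Because $\min(M_k,j)\ge M_j$,

$$
\psi_j\ge\lambda\,\mathbb EM_j+(1-\lambda)jp^\star\ge u_j,\qquad\text{and}\qquad\psi_k=\hat u_k .
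$$

Thus $\psi\ge\hat u$ on the set $\{j\le k:\hat u_j=u_j\}\cup\{k\}$, which contains $0$. Between consecutive elements of this set, $\hat u$ is affine and $\psi$ is concave. Hence $\psi\ge\hat u$ on all of $\{0,\dots,k\}$.

Every integer $n\in\{0,\dots,k\}$ satisfies $n^2=(2k+1)n-2\sum_{j=1}^k\min(n,j)$. Applying this to $\min(K,k)$ and $W$, which have the same mean, gives

$$
\operatorname{Var}(\min(K,k))-\operatorname{Var}(W)=2\sum_{j=1}^k(\psi_j-\hat u_j)\ge0 .
$$

So $\rho(\min(K,k))\ge\rho(W)$, and (9) follows from (10). $\square$

**Remark 1.** Theorems 2 and 3 concern optimal values over $\mathbb R_+^T$. They imply that every minimizer of $f$ minimizes $\underline f$. They do not assert the converse, nor that $f=\underline f$ pointwise.

**Remark 2.** Theorem 3 can fail when $y_0<0$. Take $T=3$, $(c,h,b)=(3,8,2)$, $\mu=0$, $\sigma=1$ and $y_0=-3$. Then $(\ell_1,\ell_2,\ell_3)=(1.1,\,1.9,\,2.7)$ and $V=3\,\mathbb EM_3+\sum_k\operatorname{sd}(M_k)$.

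For an admissible distribution on $\check{\mathcal E}$, put $r=\max\{1/2,\mathbb EM_3/3\}\le0.9$. Since $M_k\ge kM_3/3$, the bound (7) gives $\operatorname{sd}(M_k)\le k\sqrt{r(1-r)}$. Hence

$$
V\le9r+6\sqrt{r(1-r)}\le9.9,
$$

because the middle expression increases on $[0.5,0.9]$.

Now assign probabilities $0.89$, $0.03$ and $0.08$ to $(-b,-b,-b)$, $(-b,h,h)$ and $(h,h,h)$. The expected counts are $(0.89,\,1.78,\,2.7)$, so this distribution is admissible. Its value is $8.1+3\sqrt{0.0979}+\sqrt{0.75}>9.904$. By (6), $\min f>\min\underline f$. The gap persists for small $\mu>0$ by continuity.

## 4. Conclusions

Reading the dual variables as the distribution of a random scenario gives short proofs of both the conic reformulation and the two-period tightness theorem. The same viewpoint shows that, with uncapacitated orders and non-negative initial inventory, $T+1$ scenarios determine the optimal worst-case cost for every horizon. The tightness proofs use time-invariant costs and moments. They do not address order capacities or the variants with non-negative or uncorrelated demands.

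# Appendix

## A. Comparison to Xue et al. (2023)

Xue et al. derive their Theorem 1 from the infinite-dimensional strong duality theorem of Shapiro (2001). Here that theorem is replaced by (3) and the explicit demands (5).

For their Theorem 7, they compute a Lagrangian dual with the help of two lemmas. The result, their Problem (21), is the two-period case of (6) written in the four scenario probabilities. Their Case 1 moves mass from the two mixed scenarios to the two constant ones. This is the coupling idea in the first half of our proof of Theorem 2.

The main saving is in their Case 2. There they locate an optimizer by passing through three further optimization problems, examining which constraints bind, solving stationarity equations and refuting two cubic inequalities. All of this is replaced by $g(p_2)+2g(\bar p)\le3g(p)$, a comparison that needs only feasibility.

## B. Omitted proofs of auxiliary results

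*Proof of (3).* Let $v<+\infty$ be the left-hand side. An average never exceeds a maximum, so the right-hand side is at most $v$. This settles the case $v=-\infty$. Otherwise, the set

$$
\mathcal U=\{\boldsymbol w\in\mathbb R^{\mathcal S}:\text{ some }\zeta\in\mathcal Z\text{ satisfies }w_{\boldsymbol e}>G_{\boldsymbol e}(\zeta)\text{ for all }\boldsymbol e\in\mathcal S\}
$$

is non-empty, open and convex, and it does not contain $v\mathbf 1$. Separation gives $\boldsymbol q\ne\mathbf 0$ with $\boldsymbol q^\top\boldsymbol w\ge v\,\boldsymbol q^\top\mathbf 1$ on $\mathcal U$. Since $\mathcal U$ is closed under increasing any coordinate, $\boldsymbol q\ge\mathbf 0$, and we may normalize it to lie in $\Delta(\mathcal S)$. Letting $w_{\boldsymbol e}\downarrow G_{\boldsymbol e}(\zeta)$ yields $\sum_{\boldsymbol e}q_{\boldsymbol e}G_{\boldsymbol e}(\zeta)\ge v$ for every $\zeta\in\mathcal Z$. $\square$

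*Attainment of the minima.* Let $\mathcal S\in\{\mathcal E,\check{\mathcal E}\}$. By Lemma 1, $f_{\mathcal S}=\max_{\boldsymbol q}\Phi(\cdot,\boldsymbol q)$ is a maximum of affine functions, so it is lower semicontinuous. The point mass at $h\mathbf 1$ gives $f_{\mathcal S}(\boldsymbol x)\ge\kappa+c\mathbf 1^\top\boldsymbol x$. Thus $f_{\mathcal S}$ has compact sublevel sets in $\mathbb R_+^T$, and the minimum in (6) is attained.

If $\sigma>0$, the minimum in (2) is attained as well. Its feasible set is non-empty and closed. At a feasible point, the objective is at least the expression in braces in (4), for any fixed $\boldsymbol e\in\mathcal S$. On a sublevel set this bounds $\boldsymbol\gamma$, then $\boldsymbol z$ and $\boldsymbol\beta$, and finally $\alpha$. When $\sigma=0$, the optimal value of (2) is understood as an infimum. $\square$
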